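\documentclass[conference]{IEEEtran}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{Cloning the Users: A Short Proof of the MobiCacher
Approximation Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  In a small-cell network, a mobile user can often reach several
  caches at once, which makes optimal content placement hard. The
  {\em MobiCacher} algorithm of Guan {\em et al.} lets every base
  station fill its cache independently. For equal-sized contents,
  fixed nonnegative costs and known trajectories, they showed that it
  is a polynomial-time $F$-approximation, where $F$ is the largest
  number of base stations that a user can sense at one time. We give
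  a shorter proof of this theorem. Each user is replaced by one clone
  per reachable base station. {\em MobiCacher} is optimal for the
  clones, and a user saves at least as much as any one of its clones
  and at most as much as all of them together. The same proof shows
  that the guarantee survives if, in each time slot, a user may use
  only its best reachable cache. A one-user example shows that the
  factor $F$ cannot be lowered for this algorithm.
\end{abstract}

\section{Introduction\label{sec:intro}}

Small-cell base stations (small-BSs) bring the radio link close to
mobile users (MUs), but their connections to the core network are
often slow. Storage can make up for this, since a request that is
answered from a nearby cache never crosses the backhaul.

Choosing what to store raises two difficulties. First, MUs move, so
the audience of a small-BS changes over time. Second, cells overlap,
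so the value of a cached content depends on whether a neighboring
small-BS also holds it. The {\em MobiCacher} algorithm of Guan, Xiao,
Feng, Shen and Cimini \cite{guan} handles the first difficulty by
weighting each MU by the time it spends in range, and it ignores the
second. Their main theorem says that, for equal-sized contents, fixed
nonnegative costs and known trajectories, this loses at most a factor
$F$, the largest number of small-BSs that an MU senses at one time.

In this paper, we prove that theorem in full by a reduction to
networks whose cells do not overlap. We split each MU into clones,
each tied to a single small-BS, and compare the MU with its clones.
The comparison needs only two facts about a union of caches: it is
worth at least as much as any one of them, and at most as much as the
sum of their values. No earlier result is used.

Sec.~\ref{sec:related} relates our argument to earlier ones, and
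Sec.~\ref{sec:motivation} illustrates it on a small network. The model
is stated in Sec.~\ref{sec:framework}, and the algorithm and the proof
are in Sec.~\ref{sec:heuristic}. Sec.~\ref{sec:results} draws two
further conclusions about worst-case performance, and
Sec.~\ref{sec:conclusion} summarizes.

\section{Related Work\label{sec:related}}

The model, the algorithm and the theorem come from \cite{guan}, which
contains the only earlier proof that we know of. That proof encodes
two placements by binary variables and expresses each cache hit as a
sum truncated at one. For every slot, MU and content, it bounds the
truncated sum from below by an average of truncated terms. It then
regroups a fourfold sum by small-BS, applies the optimality of each
local choice, regroups again, and finishes with a second inequality
for truncated sums.\footnote{In displays (9)--(11) of the arXiv version
of \cite{guan}, the terms belonging to a small-BS are summed over all
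MUs. They should be summed over the MUs in range of that small-BS.
This slip does not affect the theorem.}
We keep the underlying strategy, which is to compare the true utility
with the sum of the local objectives. The simplification is to treat
that sum as the utility of a second network and to compare whole
caches instead of single contents. This removes the binary encoding,
the truncated sums, the averaging step and the two regroupings of the
fourfold sum. The only bookkeeping left is the definition of the
algorithm's scores.

For stationary users, Shanmugam {\em et al.} \cite{femto} proved that
optimal placement is NP-hard and gave a coordinated greedy algorithm
that attains half of the optimum. They also observed that the problem
is trivial when each user reaches just one cache, as each cache should
then hold the most popular files. This is the easy case to which we
reduce.

Ranking sets by their stand-alone weight is a familiar tool for
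coverage problems in which each element lies in few sets
\cite{skowron,sellier}, and splitting a vertex into one copy per
incident edge is a standard device. We claim neither as new. Greedy
agents that cannot see all of each other's decisions are studied for
monotone submodular objectives in \cite{gharesifard,grimsman}. When
the agents share no information, the worst-case loss there grows with
the number of agents, whereas here it depends only on the overlap $F$.

\section{Motivation\label{sec:motivation}}

Take one time slot and two small-BSs, each with room for one of two
contents, O$_1$ and O$_2$. MU$_1$ reaches both small-BSs and MU$_2$
reaches only BS$_2$, so $F=2$. Table~\ref{table:cost} shows what each
MU saves when a content is within reach.

\begin{table}[h]
  \centering
  \caption{Savings in the example\label{table:cost}}
  \begin{tabular}{c | c c}
     & O$_1$ & O$_2$ \\\hline
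    MU$_1$ & 5 & 3\\
    MU$_2$ & 0 & 1
  \end{tabular}
\end{table}

Acting alone, BS$_1$ values the contents at $5$ and $3$, and BS$_2$
values them at $5$ and $4$. Both store O$_1$, and the total saving is
$5$. The best placement stores O$_1$ at BS$_1$ and O$_2$ at BS$_2$,
and saves $9$.

Now suppose that MU$_1$ were two users with the same tastes, one
served only by BS$_1$ and the other only by BS$_2$. Neither small-BS
would notice the change, but their choice would become optimal. It
would save $10$, against $9$ for the other placement. Since MU$_1$ was
split in only two, this figure is at most twice the real saving. The
proof below is this comparison for an arbitrary network.

\section{Mobility-Aware Content Caching Problem\label{sec:framework}}

\subsection{Assumptions}

We work in the model of \cite{guan}.
\begin{itemize}
  \item Time is slotted, and the small-BSs that each MU can sense in
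    each slot are known in advance. An MU can use every small-BS that
    it senses.
  \item The cost of a cache miss is nonnegative and known. It may
    depend on the MU and the content, but not on the slot.
  \item All contents have the same size. Cache capacities may differ.
  \item Caches are filled once and then left unchanged.
\end{itemize}

\subsection{Problem Formulation}

Let $\mathcal{F}$, $\mathcal{I}$, $\mathcal{L}$ and $\mathcal{T}$ be
the finite sets of small-BSs, MUs, contents and slots. In slot $\tau$,
MU $i$ reaches a possibly empty set
$\mathcal{F}_i^\tau\subseteq\mathcal{F}$, and
$F=\max_{i,\tau}|\mathcal{F}_i^\tau|$. The {\em normalized cost}
$c_{i,l}\ge0$ is the amount that MU $i$ saves in any slot in which it
reaches a copy of content $l$. For a set $S$ of contents, write
$c_i(S)=\sum_{l\in S}c_{i,l}$.

A {\em placement} $P=\{\mathcal{L}_f\}$ gives each small-BS $f$ a set
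$\mathcal{L}_f\subseteq\mathcal{L}$ of at most $C_f$ contents, where
the integer $C_f\ge0$ is the capacity of $f$. The goal is to maximize
the {\em caching utility}
\begin{equation}
  \mathcal{U}(P)=\sum_{\tau\in\mathcal{T}}\sum_{i\in\mathcal{I}}
  c_i\Big(\bigcup_{f\in\mathcal{F}_i^\tau}\mathcal{L}_f\Big).
  \label{eqn:obj}
\end{equation}

\section{Heuristic Solution\label{sec:heuristic}}

The {\em sojourn time} $T_i^f$ is the number of slots in which MU $i$
reaches small-BS $f$.\footnote{In \cite{guan}, the MU is said to be
``associated'' with $f$ in these slots. The proof there also takes
this to mean $f\in\mathcal{F}_i^\tau$.} The {\em score} of content $l$
at $f$ is
\begin{equation}
  s_f(l)=\sum_{i\in\mathcal{I}}T_i^f c_{i,l}.
  \label{eqn:score}
\end{equation}
{\em MobiCacher} adds contents to each cache in order of decreasing
score until the cache is full or the library is exhausted
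(Algorithm~\ref{algo}). Counting the sojourn times takes one pass over
the trajectories. Scoring and sorting then take
$O(|\mathcal{I}||\mathcal{L}|+|\mathcal{L}|\log|\mathcal{L}|)$
operations per small-BS, so the running time is polynomial.

\begin{algorithm}[t]
  \caption{{\em MobiCacher} \cite{guan} at small-BS $f$\label{algo}}
  \begin{algorithmic}[1]
    \STATE Compute $s_f(l)$ for every $l\in\mathcal{L}$.
    \STATE Store the $\min(C_f,|\mathcal{L}|)$ contents of highest
      score, breaking ties arbitrarily.
  \end{algorithmic}
\end{algorithm}

\begin{theorem}[Guan {\em et al.} \cite{guan}]\label{theorem:approx}
  In the model of Sec.~\ref{sec:framework}, MobiCacher computes in
  polynomial time a placement $P'$ such that
  $\mathcal{U}(P)\le F\,\mathcal{U}(P')$ for every placement $P$.
\end{theorem}

\begin{proof}
  The running time was bounded above. In each slot, replace each MU by
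  {\em clones}, one for every small-BS that it reaches. A clone has
  the same costs as its MU but can use only its own small-BS. Let
  $\mathcal{V}$ denote the total saving of the clones.

  Over all slots, $f$ serves $T_i^f$ clones of MU $i$. Storing $l$ at
  $f$ therefore adds exactly $s_f(l)\ge0$ to $\mathcal{V}$, whatever
  else is stored. Since $P'$ fills every cache with the highest
  scores, it maximizes $\mathcal{V}$.

  In each slot, an MU sees the union of its clones' caches. So it
  saves no more than its clones do together, which gives
  $\mathcal{U}\le\mathcal{V}$. It also saves no less than any one of
  its at most $F$ clones, which gives $\mathcal{V}\le F\,\mathcal{U}$.
  Hence
  \[
    \mathcal{U}(P)\le\mathcal{V}(P)\le\mathcal{V}(P')
    \le F\,\mathcal{U}(P'). \qedhere
  \]
\end{proof}

\section{Performance Evaluation\label{sec:results}}

Trace-based experiments are reported in \cite{guan}. We add two
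observations about the worst case. Neither is needed for
Theorem~\ref{theorem:approx}.

\subsection{One Connection per User}

The last step of the proof used only an MU's best clone. Suppose,
then, that in each slot an MU may use just one small-BS, and that it
picks the reachable cache of greatest value to it. The utility becomes
\[
  \mathcal{U}_1(P)=\sum_{\tau\in\mathcal{T}}\sum_{i\in\mathcal{I}}
  \max_{f\in\mathcal{F}_i^\tau}c_i(\mathcal{L}_f)\le\mathcal{U}(P),
\]
where an empty maximum is $0$. The scores in (\ref{eqn:score}) are
unchanged.

\begin{corollary}
  In the setting of Theorem~\ref{theorem:approx},
  $\mathcal{U}(P)\le F\,\mathcal{U}_1(P')$ for every placement $P$.
\end{corollary}

\begin{proof}
  In each slot, the clones of an MU together save at most $F$ times as
  much as the best of them. Thus
  $\mathcal{U}(P)\le\mathcal{V}(P')\le F\,\mathcal{U}_1(P')$.
\end{proof}

With one well-chosen connection per MU, {\em MobiCacher} is therefore
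still within a factor $F$ of the optimum that allows all connections.

\subsection{Tightness}

\begin{proposition}
  For every integer $F\ge1$, the factor $F$ in
  Theorem~\ref{theorem:approx} cannot be replaced by a smaller number,
  however MobiCacher breaks ties.
\end{proposition}

\begin{proof}
  Take one slot and one MU that reaches $F$ small-BSs of capacity one.
  There are $F$ contents. One has normalized cost $1+\varepsilon$,
  with $\varepsilon>0$, and the others have normalized cost $1$.
  {\em MobiCacher} stores the first content everywhere and obtains
  $1+\varepsilon$. Storing a different content at each small-BS
  obtains $F+\varepsilon$. The ratio tends to $F$ as
  $\varepsilon\to0$.
\end{proof}

\section{Summary and Future Work\label{sec:conclusion}}

{\em MobiCacher} exactly solves the caching problem for a network of
clones, and cloning multiplies the utility of any placement by a
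factor between $1$ and $F$. These two facts are the whole proof of its
approximation guarantee.

The tight example has many small-BSs with the same audience. A natural
next step is to find conditions on the overlap of audiences under
which independent caching has a ratio well below $F$.

\end{document}
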